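\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\HH{\mathbb H}
\def\OO{\mathcal O}
\def\ii{\mathrm i}
\def\one{\mathbf 1}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Speed Limit for Heat Regulation Games\\ Governed by Convection--Diffusion SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-player game for a linear convection--diffusion stochastic partial differential equation (SPDE) on a smooth bounded domain of $\R^d$. One player controls the coefficients of the medium. The other applies a heat source of unrestricted size in a subregion, knows the past but not the future, and wants the state to decay fast. Suppose that the source region misses a ball in which the first player can switch between the conductivities $1$ and $1+\delta\phi$, where $\phi$ is an explicit $C^\infty$ function. We prove that, for small $\delta>0$, no nonanticipating strategy guarantees a mean-square decay rate above $C\log^2(1/\delta)$. This order is sharp: a linear feedback guarantees the rate $c\log^2(1/\delta)$ against all perturbations of size $\delta$ of the coefficients of the heat equation. Composites made of finitely many homogeneous phases joined along interfaces behave in the opposite way. For them every rate is guaranteed by a linear feedback, even if the opponent varies the conductivity, convection, reaction and noise of each phase within arbitrary fixed ellipticity bounds.
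\end{abstract}

\section{Introduction}

Parabolic equations with controlled coefficients describe materials whose transport properties can be changed while they are in use. When the material and the heat supply are operated by different agents, the regulation of temperature becomes a game. Agram and Zougar \cite{AZ} formulated such games for convection--diffusion SPDEs on the line, with composite materials as the main application, and gave maximum principles for their Nash equilibria. In their heat regulation examples the operator is frozen and both players act through sources. This leaves a basic question open. How well can a heat source regulate a medium whose coefficients are in the hands of an opponent?

We study this question for the controlled SPDE
\begin{equation}\label{spde}
\left\{
\begin{aligned}
dY(t,x)&=\big[\mathcal A^{u_1(t)}Y(t,x)+\one_{\OO}(x)\,u_2(t,x)\big]dt+\sigma(x,u_1(t))\,Y(t,x)\,dB(t),\\
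Y(t,\cdot)&=0\ \text{ on }\partial G,\qquad Y(0,\cdot)=\xi,
\end{aligned}\right.
\end{equation}
on a bounded domain $G\subset\R^d$, where $B$ is a scalar Brownian motion and
\begin{equation}\label{operator}
\mathcal A^{u}v=\frac{\rho(x)}2\dv\big(a(x,u)\nabla v\big)+b(x,u)\cdot\nabla v+\kappa(x,u)\,v .
\end{equation}
Player~1 operates the medium through $u_1$. Player~2 heats or cools the open set $\OO\subset G$ through $u_2$. She may use controls of any size and may react to the whole past in any way. Let $\gamma^*$ be the supremum of the mean-square decay rates that she can guarantee against every $u_1$.

For a fixed smooth medium without noise, $\gamma^*=\infty$, since the state can be driven to zero in any positive time \cite{LR,FI}. Our main result is that this fails as soon as the opponent has one on/off switch, however weak, with a suitable profile. Set
\begin{equation}\label{profile}
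\phi(x)=\sum_{j\ge1}2^{-j^2}\cos\big(L^jx_{[j]}\big),\qquad L=8d,
\end{equation}
where $[j]\in\{1,\dots,d\}$ is congruent to $j$ modulo $d$. Then $\phi\in C^\infty(\R^d)$ and $|\phi|<3/5$. Suppose that, in some ball outside $\OO$, Player~1 can switch between the operators $\Delta$ and $\dv((1+\delta\phi)\nabla\,\cdot\,)$. For small $\delta>0$, Theorem~\ref{thm:limit} gives
\[
\gamma^*\le C\log^2(1/\delta).
\]
Conversely, if all coefficients stay within $\delta$ of those of the heat equation, Theorem~\ref{thm:feedback} gives $\gamma^*\ge c\log^2(1/\delta)$. The optimal rate is thus determined up to a constant factor. We do not identify the best constant.

The case emphasized in \cite{AZ} is that of piecewise constant coefficients. It might seem worse for Player~2, because the jumps can be large and every move of Player~1 changes the transmission conditions. Nevertheless, Theorem~\ref{thm:composite} shows that
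\[
\gamma^*=\infty
\]
for every composite with finitely many homogeneous phases joined along interfaces, at any finite contrast and for any nonempty open $\OO$. Each rate is attained by a linear feedback that has finitely many actuators and does not observe $u_1$.

Quantitative rapid stabilization of a known heat equation is due to Coron and Nguyen \cite{CN} in dimension one and to Xiang \cite{Xi} in general. The proof of Theorem~\ref{thm:feedback} is a perturbation of Xiang's Lyapunov argument. For stochastic heat equations, null controllability was proved with a second control in the noise by Tang and Zhang \cite{TZ}, and with one control and a spatially constant noise coefficient by L\"u \cite{Lu}. See \cite{LW} for analytic noise coefficients and \cite{HLP} for finite-dimensional feedbacks. The closest negative result is the counterexample of Huang and Liu \cite{HL} to null controllability with a smooth noise coefficient. The failure of null controllability does not in itself limit exponential rates. To our knowledge, neither the bound of Theorem~\ref{thm:limit} on all nonanticipating controls nor the robust stabilization of Theorem~\ref{thm:composite} appears in the literature.

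In finite dimensions, limits of feedback under uncertainty were found in \cite{AKG,XG}, and our switching rule is in the spirit of the evasion manoeuvres of Pontryagin and Mishchenko \cite{PM}. Its analysis uses two known ideas. One is rescaling at a weighted maximum, as in \cite{PQS}. The other is that a transfer of energy to low frequencies prevents fast decay, as in \cite{HR} for uncontrolled SPDEs. The main difficulty here is to make this transfer so localized that no source, however large, can undo it. Theorem~\ref{thm:composite} combines the duality of matrix inequalities \cite{BEFB} with the nested-ball proof of analyticity \cite{MN}.

The paper has three further sections. Section~2 fixes the assumptions and recalls the estimates that we use. Section~3 defines the game and proves the three theorems. Section~4 applies them to a graded rod and to a two-phase rod.

\section{The Controlled Convection--Diffusion SPDE}

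Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a filtered probability space, with the usual conditions, that carries the Brownian motion $B$.

\subsection{Problem Formulation}

The following assumption is in force everywhere.

\begin{hypothesis}[Domain and coefficients]\label{hyp:standing}
The set $G\subset\R^d$ is open, bounded and connected, with $C^\infty$ boundary, and $\OO\subset G$ is open and nonempty. The set $U_1$ is a compact metric space. The functions $\rho$ on $G$ and $a,b,\kappa,\sigma$ on $G\times U_1$ are Borel, and for some $0<\lambda\le\Lambda$,
\[
\lambda\le\rho,\,a\le\Lambda,\qquad |b|,\,|\kappa|,\,|\sigma|\le\Lambda .
\]
\end{hypothesis}

\paragraph{Notation.} We put $\HH=L^2(G,\rho^{-1}dx)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $V=H^1_0(G)$. The operator \eqref{operator} is defined by the form
\[
\mathfrak a_u(v,w)=-\frac12\int_Ga(x,u)\nabla v\cdot\nabla w\,dx+\big\langle b(\cdot,u)\cdot\nabla v+\kappa(\cdot,u)v,\,w\big\rangle,\qquad v,w\in V .
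\]
The set $\mathcal U_1$ consists of all predictable $U_1$-valued processes. The set $\mathcal U_2$ consists of all predictable processes that belong to $L^2(\Omega\times(0,T);\HH)$ for every $T$.

By the variational theory \cite{KR}, for $\xi\in\HH$ and $(u_1,u_2)\in\mathcal U_1\times\mathcal U_2$, equation \eqref{spde} has a unique solution
\[
Y\in L^2(\Omega;C([0,T];\HH))\cap L^2(\Omega\times(0,T);V)\qquad\text{for every }T,
\]
and It\^o's formula holds for $\|Y\|^2$. The same is true in closed loop, with $u_2=KY$ for a bounded operator $K$ on $\HH$.

\subsection{Two known estimates}

\paragraph{The spectral inequality \cite{LR,JL}.} Let $\Pi_\ell$ be the projection onto the eigenfunctions of the Dirichlet operator $-\Delta$ in $G$ with eigenvalues at most $\ell$. There is $C_G=C_G(G,\OO)>0$ such that
\begin{equation}\label{spectral}
\|\Pi_\ell v\|_{L^2(G)}^2\le e^{C_G\sqrt\ell}\,\|\Pi_\ell v\|^2_{L^2(\OO)},\qquad \ell\ge1,\ v\in L^2(G).
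\end{equation}

\paragraph{The De Giorgi--Nash estimate \cite[Chapter III]{LSU}.} Let $v$ be a weak solution in $(-1,0]\times\{|x|<1\}$ of a linear, homogeneous, uniformly parabolic equation in divergence form with bounded measurable coefficients. Then $v$ is H\"older continuous on $[-\frac14,0]\times\{|x|\le\frac12\}$, with H\"older norm at most $C\|v\|_{L^2}$. The exponent and $C$ depend only on $d$ and the coefficient bounds.

\section{The Game Problem}

\subsection{Strategies and Objective}

Following Elliott and Kalton \cite{EK}, a \emph{strategy} of Player~2 is a map $\mathcal S:\mathcal U_1\to\mathcal U_2$ that is nonanticipating: for every $t$, if $u_1=u_1'$ a.e.\ on $\Omega\times[0,t]$, then $\mathcal S[u_1]=\mathcal S[u_1']$ a.e.\ on $\Omega\times[0,t]$. We require no continuity of $\mathcal S$ and no bound that is uniform in $u_1$. Open-loop controls and bounded linear feedbacks are particular strategies.

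A rate $\gamma\in\R$ is \emph{guaranteed} if for every $\xi\in\HH$ there are a strategy $\mathcal S$ and a constant $C$ such that the solution with $u_2=\mathcal S[u_1]$ satisfies
\[
\E\|Y(t)\|^2\le Ce^{-2\gamma t}\qquad\text{for all }t\ge0\text{ and all }u_1\in\mathcal U_1 .
\]
We denote by $\gamma^*$ the supremum of the guaranteed rates.

\subsection{Sufficient Condition for a Guaranteed Rate}

\begin{hypothesis}[Small perturbations of the heat equation]\label{hyp:small}
We have $\rho\equiv2$, and $|a-1|$, $|b|$, $|\kappa|$, $|\sigma|$ are at most $\delta$ on $G\times U_1$.
\end{hypothesis}

\begin{theorem}[A robust feedback]\label{thm:feedback}
There are $c_*,\delta_0>0$, depending only on $G$ and $\OO$, with the following property. If Hypothesis~\ref{hyp:small} holds with $0<\delta\le\delta_0$, then a linear feedback of finite rank gives
\[
\E\|Y(t)\|^2\le5\delta^{-1/2}\exp\big(-2c_*t\log^2(1/\delta)\big)\|\xi\|^2
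\]
for all $\xi\in\HH$, $u_1\in\mathcal U_1$ and $t\ge0$.
\end{theorem}

\begin{proof}
Since $\rho$ is constant, we may use unweighted norms. Put $S=\delta^{-1/2}$ and define $\ell$ by $e^{C_G\sqrt\ell}=S$, so that $\ell\ge1$ for small $\delta$. Let
\[
\Pi=\Pi_\ell,\qquad u_2=-\ell S\,\Pi Y,\qquad \mathcal V(v)=\|v\|^2+4S\|\Pi v\|^2 .
\]
We apply It\^o's formula, Poincar\'e's inequality and the bound $\|\nabla\Pi Y\|\le\|\nabla Y\|$. The drift of $\mathcal V(Y)$ is at most
\[
-2\|\nabla Y\|^2-8\ell S^2\|\Pi Y\|_{L^2(\OO)}^2+2\ell S\|\Pi Y\|_{L^2(\OO)}\|Y\|+C\delta S\|\nabla Y\|^2,
\]
where the last term collects the contributions of $a-1,b,\kappa,\sigma$. For small $\delta$ we have $C\delta S\le1$. By Young's inequality and \eqref{spectral}, the drift is then at most
\[
-\|\nabla Y\|^2-4\ell S\|\Pi Y\|^2+\tfrac\ell4\|Y\|^2\le-\tfrac34\ell\,\mathcal V(Y).
\]
Here we used $\|\nabla Y\|^2\ge\ell(\|Y\|^2-\|\Pi Y\|^2)$. Since $\|v\|^2\le\mathcal V(v)\le5S\|v\|^2$ and $\ell=(2C_G)^{-2}\log^2(1/\delta)$, the claim follows.
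\end{proof}

\subsection{Necessary Condition: the Speed Limit}

The next assumption is local. It does not restrict $\sigma$, or the medium outside one ball.

\begin{hypothesis}[One switch]\label{hyp:switch}
There are an open ball $D\subset G\setminus\OO$ and two points of $U_1$, denoted by $0$ and $1$, such that on $D$
\[
\rho=2,\qquad a(\cdot,u)=1+\delta u\phi,\qquad b(\cdot,u)=0,\qquad\kappa(\cdot,u)=0\qquad\text{for }u\in\{0,1\},
\]
with $\phi$ given by \eqref{profile}.
\end{hypothesis}

\begin{theorem}[Speed limit]\label{thm:limit}
There are $C_*,\delta_0>0$, depending only on $d$ and the radius of $D$, with the following property. Assume Hypothesis~\ref{hyp:switch} with $0<\delta\le\delta_0$, and suppose that $\xi\in\HH$ is not zero a.e.\ in $D$. Then there is $c=c(\xi,\delta,D)>0$ such that, against every strategy of Player~2, some deterministic control $u_1:[0,\infty)\to\{0,1\}$ gives
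\begin{equation}\label{lower}
\|\E Y(t)\|_{L^1(D)}\ge c\exp\big(-C_*t\log^2(1/\delta)\big)\qquad\text{for all }t\ge0 .
\end{equation}
This control switches finitely many times on each bounded interval. In particular, $\gamma^*\le C_*\log^2(1/\delta)$.

The bound \eqref{lower} also holds if $\sigma Y$ in \eqref{spde} is replaced by any process in $\mathcal U_2$ that depends on $u_1$ in a nonanticipating way.
\end{theorem}

The last statement covers additive noise. It also allows Player~2 to control the noise on all of $G$.

The proof runs as follows. Player~1 monitors a weighted maximum of $|\E Y|$ in $D$. Near a point where this maximum sets a record, the weighted and rescaled state solves an equation that amplifies the frequencies $|\beta|<1$. If such frequencies are present, he waits. If they are absent, he creates them by a short pulse. Player~2 could cancel their growth only by sending a wave so large that it breaks the record itself. In either case the weighted maximum doubles.

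In this subsection $c$ and $C$ depend only on $d$ and the radius of $D$, unless stated otherwise. ``For small $\delta$'' refers to a threshold that depends on the same quantities.

\paragraph{The weight.} Let $x_D$ and $R_D$ be the centre and radius of $D$, and let $r(x)=1-|x-x_D|^2/R_D^2$. For $m\ge1$, define
\[
\Phi(t,x)=m^2t-\sqrt{m/t}-\frac m{r(x)},\qquad t>0,\ x\in D .
\]
Given a base point $(t_*,x_*)\in(0,\infty)\times D$, put $\Phi_*=\Phi(t_*,x_*)$ and
\[
k=\big(\partial_t\Phi+|\nabla\Phi|^2\big)^{1/2},\qquad \zeta=k^{-1}\nabla\Phi,\qquad\mu=k^{-2}\partial_t\Phi,
\]
with the derivatives taken at the base point. Thus $k\ge m$, $\mu>0$ and $|\zeta|^2+\mu=1$.

\begin{lemma}\label{lem:weight}
There is a constant $C_1$, independent of $m$ and of the base point, such that $M=\sqrt{mk}/C_1$ has the following properties.
\begin{enumerate}
\item[(i)] If $|s|,|X|\le2M$, then $(t_*+s/k^2,x_*+X/k)\in(0,\infty)\times D$ and
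\[
\big|\Phi(t_*+s/k^2,x_*+X/k)-\Phi_*-\zeta\cdot X-\mu s\big|\le\frac{|X|^2+s^2}{20M}.
\]
\item[(ii)] $\Phi_*+4M\le m^2t_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_*=r(x_*)$. The function $|\nabla r|$ is bounded on $D$, and it is bounded below where $r\le1/2$. Hence $k$ is comparable to $mr_*^{-2}+m^{1/4}t_*^{-3/4}$. It follows that
\[
kr_*\ge c\sqrt{mk},\qquad k^2t_*\ge c\,m^{1/3}k^{2/3}\ge c\sqrt{mk}.
\]
If $C_1$ is large, the points in (i) therefore satisfy $r\ge r_*/2$ and $t\ge t_*/2$. At these points
\[
k^{-2}|\nabla^2\Phi|+k^{-4}|\partial_t^2\Phi|\le\frac C{kr_*}+\frac C{k^2t_*}\le\frac C{C_1M},
\]
and $\partial_t\nabla\Phi=0$. Taylor's formula gives (i). For (ii), note that
\[
\sqrt{mk}\le C\big(m/r_*+m^{1/4}(m/t_*)^{3/8}\big)\le C\big(m/r_*+\sqrt{m/t_*}\big)=C(m^2t_*-\Phi_*),
\]
and enlarge $C_1$.
\end{proof}

We now fix
\begin{equation}\label{parameters}
\eta=L^{-2d-2},\qquad m=32\,C_1\eta^{-2}\log(1/\delta),\qquad\tau=e^{-\eta^2M/8}.
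\end{equation}
The numbers $k,M,\tau$ depend on the base point. Since $k\ge m$, we have $M\ge m/C_1$ and $M\ge\sqrt k/C_1$. Hence $\tau^{1/4}\le\delta$ and, uniformly in the base point,
\begin{equation}\label{asymp}
k\to\infty,\qquad M\to\infty,\qquad(\log k)^2=o(M)\qquad\text{as }\delta\to0 .
\end{equation}

\paragraph{Records.} Let $u:[0,\infty)\to\{0,1\}$ be measurable. A \emph{$u$-solution} is a real weak solution $y\in C([0,\infty);L^2(D))\cap L^2_{\rm loc}([0,\infty);H^1(D))$ of
\begin{equation}\label{local}
\partial_ty=\dv\big((1+\delta u(t)\phi)\nabla y\big)\qquad\text{in }(0,\infty)\times D .
\end{equation}
No boundary condition is imposed. By the De Giorgi--Nash estimate, $y$ is continuous in the interior and
\[
|y(t,x)|\le C\min\{\sqrt t,r(x)\}^{-d/2}\sup_{t'\le t}\|y(t')\|_{L^2(D)}.
\]
So $e^\Phi y$ extends continuously by zero to $t=0$ and to $\partial D$. Consequently
\[
N(t)=\sup_{x\in D}e^{\Phi(t,x)}|y(t,x)|
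\]
is continuous on $[0,\infty)$, with $N(0)=0$, and the supremum is attained. We call $(t_*,x_*)$ a \emph{record} if
\[
e^{\Phi_*}|y(t_*,x_*)|=\max_{t\le t_*}N(t)>0 .
\]

Take a record as base point and define, for $|s|,|X|\le2M$,
\begin{equation}\label{zdef}
z(s,X)=N(t_*)^{-1}e^{\Phi_*+\zeta\cdot X+\mu s}\,y(t_*+s/k^2,x_*+X/k).
\end{equation}
Put $\tilde u(s)=u(t_*+s/k^2)$ and $\tilde\phi(X)=\phi(x_*+X/k)$. Each derivative of $\tilde\phi$ is bounded independently of the record. We have $|z(0,0)|=1$ and
\begin{equation}\label{zeq}
\partial_sz=\Delta z-2\zeta\cdot\nabla z+z+\delta\tilde u(s)\,(\nabla-\zeta)\cdot\big(\tilde\phi\,(\nabla-\zeta)z\big).
\end{equation}
Let $t^+\in(t_*,\infty]$ be the first time at which $N=2N(t_*)$, and let
\[
s_1=\min\{k^2(t^+-t_*),\ \eta M\}.
\]
Lemma~\ref{lem:weight} gives
\begin{equation}\label{zbound}
|z(s,X)|\le2\exp\Big(\frac{|X|^2+s^2}{20M}\Big),\qquad-2M\le s\le s_1,\quad|X|\le2M .
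\end{equation}

\paragraph{Adjoint wave packets.} The adjoints of the operators in \eqref{zeq} are
\[
\mathcal L=\Delta+2\zeta\cdot\nabla+1,\qquad\mathcal P=(\nabla+\zeta)\cdot\tilde\phi\,(\nabla+\zeta).
\]
For $\beta\in\R^d$ and $s<M$, let
\[
\psi_\beta(s,X)=\Big(\frac M{M-s}\Big)^{d/2}\exp\Big(-s-M|\beta|^2-\frac{(X-2s\zeta+2\ii M\beta)^2}{4(M-s)}\Big),
\]
where the square of a complex vector is the sum of the squares of its entries. Then
\[
(\partial_s+\mathcal L)\psi_\beta=0,\qquad\psi_\beta(0,X)=e^{-\ii\beta\cdot X-|X|^2/4M}.
\]
Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ for $|X|\le1$ and supported in $|X|<2$. Put $\chi=\chi_0(\cdot/M)$ and
\[
F_\beta(s)=\int z\,\chi\psi_\beta\,dX,\qquad\Gamma_\beta(s)=\int z\,\mathcal P(\chi\psi_\beta)\,dX .
\]
Thus $F_\beta$ measures the frequency $\beta$ in $z$, and $\Gamma_\beta$ measures how the switch changes it.

\begin{lemma}\label{lem:packets}
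For small $\delta$, all $|\beta|\le1-\eta$ and $0\le s\le s_1$,
\begin{gather}
\Big|F_\beta(s)-F_\beta(0)-\delta\int_0^s\tilde u(s')\Gamma_\beta(s')\,ds'\Big|\le\tau^3,\label{Fevol}\\
|F_\beta(s)|\le CM^{d/2}e^{-\eta s/2},\qquad|\Gamma_\beta(s)-\Gamma_\beta(0)|\le CM^{d/2}s .\label{Fbound}
\end{gather}
\end{lemma}

\begin{proof}
We have
\[
|\psi_\beta|=\Big(\frac M{M-s}\Big)^{d/2}\exp\Big(-s+\frac{M|\beta|^2}{M-s}\,s-\frac{|X-2s\zeta|^2}{4(M-s)}\Big)
\le C\exp\Big(-\eta s-\frac{|X-2s\zeta|^2}{4M}\Big),
\]
because $s\le\eta M$ implies $M|\beta|^2/(M-s)\le1-\eta$. On $|X|\le2M$ the $X$-derivatives of the exponent of $\psi_\beta$ are bounded, so the derivatives of $\psi_\beta$ obey the same estimate. Since $|X|^2+s^2\le2|X-2s\zeta|^2+9\eta Ms$, the bound \eqref{zbound} yields
\begin{equation}\label{product}
|z|\,|\partial_X^\alpha\psi_\beta|\le C\exp\Big(-\frac{\eta s}2-\frac{|X-2s\zeta|^2}{8M}\Big),\qquad|\alpha|\le4,\quad|X|\le2M .
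\end{equation}
This gives the bound on $F_\beta$. Testing \eqref{zeq} gives, for a.e.\ $s$,
\[
F_\beta'=\int z\,(\partial_s+\mathcal L)(\chi\psi_\beta)\,dX+\delta\tilde u\,\Gamma_\beta,\qquad
\Gamma_\beta'=\int z\,(\partial_s+\mathcal L+\delta\tilde u\mathcal P)\mathcal P(\chi\psi_\beta)\,dX .
\]
By \eqref{product}, $|\Gamma_\beta'|\le CM^{d/2}$. The integrand in $F'_\beta$ is supported in $M\le|X|\le2M$, where $|X-2s\zeta|\ge M/2$. Its integral over space and time is at most $CM^{d+1}e^{-M/32}$, which is less than $\tau^3$ for large $M$.
\end{proof}

The next lemma is the only place where the special form of $\phi$ is used. It says that a record state cannot both avoid the amplified frequencies and be insensitive to the switch.

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
For small $\delta$, every record of every $u$-solution satisfies
\[
\max_{|\beta|\le1-\eta}|F_\beta(0)|\ge\tau^2\qquad\text{or}\qquad\max_{|\beta|\le1-\eta}|\Gamma_\beta(0)|\ge\tau^{1/4}.
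\]
\end{lemma}

\begin{proof}
Suppose that both inequalities fail along a sequence of solutions and records with $\delta\to0$. We omit the sequence index and pass to subsequences freely.

\medskip\noindent\textbf{Step 1: the limit has its spectrum in a thin shell.}
We may assume that $\zeta$ converges, and we keep the same letter for its limit. By \eqref{zbound} and the De Giorgi--Nash estimate, $z$ converges locally uniformly on $(-\infty,0]\times\R^d$. The limit $z_\infty$ satisfies
\[
\partial_sz_\infty=\Delta z_\infty-2\zeta\cdot\nabla z_\infty+z_\infty,\qquad|z_\infty|\le2,\qquad|z_\infty(0,0)|=1 .
\]
Let $Z=z_\infty(0,\cdot)$. For $g\in C_c^\infty(\R^d)$ put $h_g(X)=\int g(\beta)e^{-\ii\beta\cdot X}d\beta$, so that the Fourier transform of $Z$ is the distribution $\widehat Z(g)=\int Zh_g\,dX$.

If $g$ is supported in $|\beta|>1$, the Schwartz function
\[
h(s,X)=\int g(\beta)\,e^{-\ii\beta\cdot X+s(|\beta|^2+2\ii\zeta\cdot\beta-1)}d\beta
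\]
solves $(\partial_s+\mathcal L)h=0$, and $\|h(s)\|_{L^1}\to0$ as $s\to-\infty$. Since $\int z_\infty h\,dX$ does not depend on $s$, we get $\widehat Z(g)=0$.

Next put $w=\chi\,e^{-|X|^2/4M}z(0,\cdot)$. Then $|w|\le2$ and $w\to Z$ pointwise. Moreover $\widehat w(\beta)=F_\beta(0)$, so
\begin{equation}\label{lowsmall}
\Big|\int wh_g\,dX\Big|\le\tau^2\|g\|_{L^1}\qquad\text{if }g\text{ is supported in }|\beta|\le1-\eta .
\end{equation}
By dominated convergence, $\widehat Z$ is supported in the shell $\Sigma=\{1-\eta\le|\beta|\le1\}$.

\medskip\noindent\textbf{Step 2: isolating one term of $\phi$.}
Write
\[
\tilde\phi(X)=\sum_{j\ge1}\epsilon_j\cos(\nu_jX_{[j]}+\vartheta_j),\qquad\epsilon_j=2^{-j^2},\quad\nu_j=L^j/k,\quad\vartheta_j\in[0,2\pi].
\]
Exactly $2d$ consecutive indices $j$ satisfy $L^{-2d-1}<\nu_j\le L^{-1}$. They tend to infinity and are at most $\log k$. By \eqref{asymp}, $\tau^{1/4}=o(\epsilon_j)$ for these indices. For each direction $l\in\{1,\dots,d\}$, two of them have $[j]=l$, and their frequencies differ by the factor $L^d$. Choose either one, and assume that $\nu_j\to\nu$ and $\vartheta_j\to\vartheta$. Note that $\nu/L\ge\eta$.

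Fix $g\in C_c^\infty(\{|\beta|<1-2\nu/L\})$ and let $\mathcal D=\nabla+\zeta-X/(2M)$. Integrate $\Gamma_\beta(0)$ against $g$. The terms that contain derivatives of $\chi$ are $O(\tau^3)$, as in Lemma~\ref{lem:packets}. Therefore
\begin{equation}\label{response}
\int w\;\mathcal D\cdot(\tilde\phi\,\mathcal Dh_g)\,dX=O(\tau^{1/4})=o(\epsilon_j),
\end{equation}
where the constants may now depend on $g$. Split $\tilde\phi$ into its $j$th term, the sum $\phi_<$ of the earlier terms and the sum $\phi_>$ of the later ones.

The operator $\mathcal D$ does not enlarge Fourier supports, and multiplication by $\phi_<$ enlarges them by at most $\nu_j/L$. Hence $\mathcal D\cdot(\phi_<\mathcal Dh_g)=h_{g'}$, where $\|g'\|_{L^1}$ is bounded and $g'$ is eventually supported in $|\beta|\le1-\nu_j/L\le1-\eta$. By \eqref{lowsmall}, $\phi_<$ contributes $O(\tau^2)$ to \eqref{response}. The contribution of $\phi_>$ is at most a constant times
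\[
\|\phi_>\|_{C^1}\le2\epsilon_j\sum_{n\ge1}2^{-2jn}L^n=o(\epsilon_j).
\]
Dividing \eqref{response} by $\epsilon_j$ and passing to the limit, we obtain
\begin{equation}\label{limitid}
\int Z\;(\nabla+\zeta)\cdot\big(\cos(\nu X_l+\vartheta)(\nabla+\zeta)h_g\big)\,dX=0 .
\end{equation}

\medskip\noindent\textbf{Step 3: the limit vanishes.}
Let $\beta^0\in\Sigma$. Some coordinate satisfies $|\beta_l^0|\ge(1-\eta)/\sqrt d\ge4/L$. We claim that $\widehat Z=0$ near $\beta^0$. Since $Z$ is real, the support of $\widehat Z$ is symmetric, and we may assume $\beta^0_l\ge4/L$.

Let $\nu\le1/L$ be either of the two limit frequencies for the direction $l$, and let $e_l$ be the $l$th unit vector. Then
\[
|\beta^0-\nu e_l|^2\le1-7\nu/L,\qquad|\beta^0-2\nu e_l|^2\le1-12\nu/L .
\]
Both points lie in $\{|\beta|<1-2\nu/L\}$, hence outside $\Sigma$. Apply \eqref{limitid} to functions $g$ supported in a small neighbourhood of $\beta^0-\nu e_l$. The cosine shifts frequencies by $\pm\nu e_l$. The part shifted towards $\beta^0-2\nu e_l$ misses the support of $\widehat Z$. The other part gives
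\[
\big[(\zeta-\ii\beta)^2+\nu(\beta_l+\ii\zeta_l)\big]\,\widehat Z=0\qquad\text{near }\beta^0 .
\]
Subtract these identities for the two distinct values of $\nu$. We find $(\beta_l+\ii\zeta_l)\widehat Z=0$ near $\beta^0$, and the claim follows because $\beta^0_l>0$.

Thus $Z=0$, which contradicts $|Z(0)|=1$.
\end{proof}

\paragraph{The switching rule.} At a record, Player~1 computes $F_\beta(0)$, which depends only on the record and on $y(t_*)$. He then plays as follows.
\begin{itemize}
\item If $\max_{|\beta|\le1-\eta}|F_\beta(0)|\ge\tau^2$, he sets $u=0$ for $t>t_*$.
\item Otherwise he sets $u=1$ on $(t_*,t_*+\tau/k^2]$ and $u=0$ afterwards.
\end{itemize}

\begin{lemma}[Doubling]\label{lem:double}
Let $\delta$ be small and let $(t_*,x_*)$ be a record of a $u$-solution $y$. If $u$ follows the switching rule after $t_*$, then $t^+<\infty$ and
\[
\|y(t)\|_{L^1(D)}\ge N(t_*)\,e^{-m^2t},\qquad t_*\le t\le t^+ .
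\]
\end{lemma}

\begin{proof}
We first show that, for some $|\beta|\le1-\eta$,
\begin{equation}\label{persist}
|F_\beta(s)|\ge\tau^2/2\qquad\text{whenever }\tau\le s\le s_1 .
\end{equation}
In the first case of the rule this follows from \eqref{Fevol}. In the second case Lemma~\ref{lem:nondeg} provides $\beta$ with $|\Gamma_\beta(0)|\ge\tau^{1/4}$. By Lemma~\ref{lem:packets} and $\delta\ge\tau^{1/4}$,
\[
|F_\beta(s)|\ge\delta\tau|\Gamma_\beta(0)|-CM^{d/2}\tau^2\ge\tau^{3/2}-CM^{d/2}\tau^2\ge\tau^2 .
\]
If $s_1=\eta M$, then \eqref{Fbound} gives $|F_\beta(s_1)|\le CM^{d/2}\tau^4$, contrary to \eqref{persist}. Hence $s_1=k^2(t^+-t_*)$, and $t^+$ is finite.

Since $|\chi\psi_\beta|\le C$, inequality \eqref{persist} gives $\int_{|X|\le2M}|z(s,X)|\,dX\ge c\tau^2$ for $\tau\le s\le s_1$. The same bound holds for $0\le s\le\min\{\tau,s_1\}$. Indeed, \eqref{zbound}, the De Giorgi--Nash estimate and $|z(0,0)|=1$ show that $|z(s,\cdot)|\ge1/2$ on a fixed ball for these $s$. Now use \eqref{zdef}, the bound $|\zeta\cdot X+\mu s|\le3M$, \eqref{asymp} and Lemma~\ref{lem:weight}(ii). For $t_*\le t\le t^+$ they give
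\[
\|y(t)\|_{L^1(D)}\ge c\tau^2k^{-d}N(t_*)e^{-\Phi_*-3M}\ge N(t_*)e^{-\Phi_*-4M}\ge N(t_*)e^{-m^2t_*}.\qedhere
\]
\end{proof}

It remains to check that Player~2 cannot extinguish the state before a first record of definite size.

\begin{lemma}[The first record]\label{lem:start}
Let $\xi\in L^2(D)$ be nonzero. There are $N_0,c_0>0$, depending only on $\xi$, $m$ and $D$, with the following property. For every solution of \eqref{local} with $u\equiv0$ and $y(0)=\xi$, the first time $t_0$ at which $N=N_0$ is finite, and $\|y(t)\|_{L^1(D)}\ge c_0$ on $[0,t_0]$.
\end{lemma}

\begin{proof}
Compactly supported Gevrey functions of order $5/4$ are dense in $L^2(D)$. So there are $\varphi\in C_c^\infty(D)$ and $A\ge1$ with $\int\xi\varphi\,dx=1$ and $\|\Delta^n\varphi\|_\infty\le A^{n+1}(n!)^{5/2}$ for all $n\ge0$. Put
\[
\theta_n=\frac1{4A(n+1)^{3/2}},\qquad\Psi(t)=\sum_{n\ge0}\one_{\{t<\theta_n\}}\frac{(-t\Delta)^n\varphi}{n!}.
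\]
The $n$th term is bounded by $4^{-n}A$. Hence $|\Psi|\le2A$, and $\Psi(t)\to\varphi$ uniformly as $t\to0$. The jump of $\Psi$ at $\theta_n$ is at most $4^{-n}A$, and on $(\theta_{n+1},\theta_n)$,
\[
|(\partial_t+\Delta)\Psi|=\frac{t^n|\Delta^{n+1}\varphi|}{n!}\le4^{-n}A^2(n+1)^{5/2}.
\]
On $[\theta_{n+1},\theta_n]\times\operatorname{supp}\varphi$ we have $e^{-\Phi}\le\exp(A'(n+2)^{3/4})$, where $A'$ depends on $\varphi$, $m$ and $D$. Test the heat equation against $\Psi$ on each of these intervals and sum. The errors form a convergent series, so
\[
\Big|\int_Dy(t)\Psi(t)\,dx-1\Big|\le A''\max_{t'\le t}N(t')
\]
with $A''$ independent of $y$ and $t$. Choose $N_0=1/(2A'')$. Then $\int y(t)\Psi(t)\,dx\ge1/2$ for all finite $t\le t_0$. Since $\Psi(\theta_0)=0$, we have $t_0<\theta_0$, and we may take $c_0=1/(4A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix a strategy $\mathcal S$. For a deterministic measurable $u:[0,\infty)\to\{0,1\}$, let $Y$ be the state under $(u,\mathcal S[u])$, and let $y^u$ be the restriction of $\E Y$ to $D$. The stochastic integral has mean zero and $D\cap\OO=\emptyset$. So $y^u$ is a $u$-solution with initial value $\xi|_D$. Moreover, $y^u$ on $[0,t]$ is determined by $u$ on $[0,t]$. We use only these two facts, and they also hold for the more general noise in the statement.

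Start with $u^0\equiv0$, and let $t_0$ be given by Lemma~\ref{lem:start}. Suppose that $u^n$ has been defined, and that $t_n<\infty$ is the first time at which the function $N$ of $y^{u^n}$ equals $2^nN_0$. Choose a record at time $t_n$. Let $u^{n+1}$ equal $u^n$ on $[0,t_n]$ and follow the switching rule afterwards. Then $y^{u^{n+1}}=y^{u^n}$ on $[0,t_n]$, so this point is also a record of $y^{u^{n+1}}$. By Lemma~\ref{lem:double}, the first time $t_{n+1}>t_n$ at which its function $N$ equals $2^{n+1}N_0$ is finite.

Let $u_1$ equal $u^n$ on $[0,t_n]$ for each $n$. If $\sup_nt_n$ is finite, put $u_1=0$ from that time on. The solution $y^{u_1}$ agrees with $y^{u^n}$ on $[0,t_n]$, so it satisfies $N(t_n)=2^nN_0$ for all $n$. Since $N$ is continuous on $[0,\infty)$, this forces $t_n\to\infty$. In particular, $u_1$ switches finitely many times on bounded intervals. Lemmas~\ref{lem:double} and~\ref{lem:start} now give
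\[
\|y^{u_1}(t)\|_{L^1(D)}\ge\min\{c_0,N_0\}\,e^{-m^2t},\qquad t\ge0 .
\]
By \eqref{parameters}, this is \eqref{lower} with $C_*=(32C_1\eta^{-2})^2$. The bound on $\gamma^*$ follows from the Cauchy--Schwarz inequality.
\end{proof}

Theorems~\ref{thm:feedback} and~\ref{thm:limit} together determine the order of the optimal rate.

\begin{corollary}[The optimal rate]\label{cor:rate}
There is $\delta_0>0$, depending only on $G$, $\OO$ and the radius of $D$, such that under Hypotheses~\ref{hyp:small} and~\ref{hyp:switch} with $0<\delta\le\delta_0$,
\[
c_*\log^2(1/\delta)\le\gamma^*\le C_*\log^2(1/\delta).
\]
\end{corollary}

Up to a constant factor in the rate, one switch is therefore as harmful as arbitrary perturbations of size $\delta$ in all the coefficients.

\subsection{Non-Smooth Operator: Finitely Many Phases}

\begin{hypothesis}[Composite medium]\label{hyp:composite}
There are disjoint connected open sets $G_1,\dots,G_n\subset G$, covering $G$ up to a null set, such that:
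\begin{enumerate}
\item[(i)] for each $u\in U_1$, the functions $\rho$, $a(\cdot,u)$, $b(\cdot,u)$, $\kappa(\cdot,u)$, $\sigma(\cdot,u)$ are constant on each $G_i$;
\item[(ii)] $G_1$ meets $\OO$, and for each $i\ge2$ some open ball $D_i\subset G$ meets both $G_i$ and $G_1\cup\dots\cup G_{i-1}$, but no $G_j$ with $j>i$.
\end{enumerate}
\end{hypothesis}

Condition (ii) says that each phase can be reached from $\OO$ by crossing interfaces one at a time. For $d=1$ it always holds after renumbering. No regularity of the interfaces is required.

\begin{theorem}[No speed limit in a composite]\label{thm:composite}
Assume Hypothesis~\ref{hyp:composite} and let $\gamma>0$. There are finitely many functions $\alpha_l\in C_c^\infty(\OO)$ and $h_l\in\HH$, and a constant $C$, such that the feedback
\[
u_2(t,x)=-\sum_l\langle Y(t),h_l\rangle\,\alpha_l(x)
\]
gives $\E\|Y(t)\|^2\le Ce^{-2\gamma t}\|\xi\|^2$ for all $\xi\in\HH$, $u_1\in\mathcal U_1$ and $t\ge0$. In particular, $\gamma^*=\infty$.
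\end{theorem}

We may enlarge $U_1$ to the finite-dimensional compact set of all phasewise constant $u=(a,b,\kappa,\sigma)$ that satisfy the bounds of Hypothesis~\ref{hyp:standing}. Let
\[
\mathcal K=U_1\times\big\{(p,q)\in V\times\HH:\ \|p\|_V^2+\|q\|^2\le1\big\},
\]
with the weak topology on the second factor. This space is compact and metrizable. For $\varphi\in C_c^\infty(G)$ define
\[
E_\varphi(u,p,q)=2\langle\varphi,p\rangle\big(\mathfrak a_u(\varphi,p)+\langle\sigma\varphi,q\rangle\big)-\langle\varphi,q\rangle^2+2\gamma\langle\varphi,p\rangle^2 .
\]
The functions $E_\varphi$ are continuous on $\mathcal K$, and so is $\|p\|^2$ by Rellich's theorem. The pair $(p,q)$ plays the role of the adjoint variables, and the next lemma is a unique continuation property for it.

\begin{lemma}\label{lem:uc}
Let $\pi$ be a Borel probability measure on $\mathcal K$. Suppose that $p=0$ on $\OO$ $\pi$-almost surely, and that $\int E_\varphi\,d\pi\ge0$ for all $\varphi\in C_c^\infty(G)$. Then $p=0$ $\pi$-almost surely.
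\end{lemma}

\begin{proof}
We show by induction on $i$ that $p=q=0$ on $G_i$, $\pi$-almost surely. Let $W=G_1$ if $i=1$, and $W=G_i\cup D_i$ otherwise. The set $W$ is connected, and $p$ vanishes on a nonempty open subset of it. By the induction hypothesis, $p$, $\nabla p$ and $q$ vanish a.e.\ on $W\setminus G_i$. For $\varphi\in C_c^\infty(W)$ we may therefore replace all coefficients in $E_\varphi$, including $\rho$, by their constant values on $G_i$.

Take concentric balls $W_\varrho$ of radius $\varrho$, with $W_{3R}\subset W$ and $R\le1$. Let $J_\varepsilon$ be a mollifier of radius $\varepsilon<R$, and let $\alpha$ be a multi-index. Put $P=\partial^\alpha J_\varepsilon*p$ and $Q=\partial^\alpha J_\varepsilon*q$. For $x\in W_{2R}$ and $\varphi=(\partial^\alpha J_\varepsilon)(x-\cdot)$,
\[
\rho^2E_\varphi=\big[\rho a\,P\Delta P-2P\,b\cdot\nabla P+2(\kappa+\gamma)P^2+2\sigma PQ-Q^2\big](x).
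\]
Since $2\sigma PQ-Q^2\le\sigma^2P^2$, we obtain
\[
\int\big[\rho a\,P\Delta P+C|P||\nabla P|+CP^2\big](x)\,d\pi\ge0,\qquad x\in W_{2R},
\]
with $C$ independent of $\alpha$ and $\varepsilon$. Multiply by the square of a cutoff function and integrate by parts in $x$. As $\rho a\ge\lambda^2$ does not depend on $x$, this gives
\[
\|\nabla P\|_{L^2(\mathcal K\times W_{R_1})}\le\frac C{R_2-R_1}\|P\|_{L^2(\mathcal K\times W_{R_2})},\qquad R\le R_1<R_2\le2R,
\]
where the measure is $\pi\otimes dx$. Iterating over $|\alpha|$ nested balls, we find
\[
\|\partial^\alpha J_\varepsilon*p\|_{L^2(\mathcal K\times W_R)}\le C\,(C|\alpha|/R)^{|\alpha|}.
\]
Hence, with $C'=2C/R$,
\[
\sup_\varepsilon\int\sum_{\alpha\ne0}(C'|\alpha|)^{-2|\alpha|}\|\partial^\alpha J_\varepsilon*p\|^2_{L^2(W_R)}\,d\pi<\infty .
\]
By Fatou's lemma and weak lower semicontinuity, $\pi$-almost every $p$ satisfies $\|\partial^\alpha p\|_{L^2(W_R)}\le C_p(C'|\alpha|)^{|\alpha|}$ for all $\alpha\neq0$. By Sobolev's embedding, such a $p$ is real analytic in $W_R$.

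Countably many of the balls $W_R$ cover $W$. So $p$ is almost surely analytic in $W$, and therefore vanishes there. For $\varphi\in C_c^\infty(G_i)$ the hypothesis now reads $\int\langle\varphi,q\rangle^2d\pi\le0$. Thus $q=0$ on $G_i$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:composite}]
By ellipticity and Young's inequality, there are $c_1,C_0>0$ such that, for all $(u,p,q)\in U_1\times V\times\HH$,
\[
E^0(u,p,q):=2\mathfrak a_u(p,p)+2\langle\sigma p,q\rangle-\|q\|^2+2\gamma\|p\|^2\le C_0\|p\|^2-c_1\big(\|p\|_V^2+\|q\|^2\big).
\]
Let $\mathcal C\subset C(\mathcal K)$ be the convex cone of finite sums
\begin{equation}\label{cone}
E=\sum_jE_{\varphi_j}-2\sum_l\langle\alpha_l,p\rangle^2,\qquad\varphi_j\in C_c^\infty(G),\quad\alpha_l\in C_c^\infty(\OO).
\end{equation}

\medskip\noindent\textbf{Step 1: separation.}
We claim that $\max_{\mathcal K}(C_0\|p\|^2+E)<c_1$ for some $E\in\mathcal C$. Otherwise the convex set $C_0\|p\|^2+\mathcal C$ is disjoint from the open convex set $\{f:\max f<c_1\}$. The Hahn--Banach theorem separates them by a nonzero measure $\pi$. This measure is positive, because it is bounded above on the second set. Normalizing it to be a probability, we get
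\[
C_0\int\|p\|^2d\pi+\int E\,d\pi\ge c_1\qquad\text{for all }E\in\mathcal C .
\]
Since $\mathcal C$ is a cone, $\int E\,d\pi\ge0$ for all $E\in\mathcal C$. In particular $\langle\alpha,p\rangle=0$ almost surely for each $\alpha\in C_c^\infty(\OO)$, and Lemma~\ref{lem:uc} gives $p=0$ almost surely. Taking $E=0$ yields a contradiction.

Fix $E$ as in the claim. By homogeneity, $E^0+E\le0$ on $U_1\times V\times\HH$.

\medskip\noindent\textbf{Step 2: a common Lyapunov function.}
With the functions in \eqref{cone}, define
\[
\mathcal Qv=v+\sum_j\langle\varphi_j,v\rangle\varphi_j,\qquad\mathcal V(v)=\langle\mathcal Q^{-1}v,v\rangle,\qquad h_l=\mathcal Q^{-1}\alpha_l .
\]
The form $\mathcal V$ is equivalent to $\|\cdot\|^2$. It differs from $\|\cdot\|^2$ by a quadratic form in the finitely many variables $\langle\varphi_j,v\rangle$, so It\^o's formula applies to $\mathcal V(Y)$.

Put $p=\mathcal Q^{-1}Y\in V$ and $q=\mathcal Q^{-1}(\sigma Y)$. Then $\mathcal V(\sigma Y)=2\langle\sigma\mathcal Qp,q\rangle-\langle\mathcal Qq,q\rangle$. The drift of $\mathcal V(Y)$, increased by $2\gamma\mathcal V(Y)$, is therefore
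\begin{multline*}
2\mathfrak a_{u_1}(\mathcal Qp,p)-2\sum_l\langle\alpha_l,p\rangle^2+2\langle\sigma\mathcal Qp,q\rangle-\langle\mathcal Qq,q\rangle+2\gamma\langle\mathcal Qp,p\rangle\\
=(E^0+E)(u_1,p,q)\le0 .
\end{multline*}
Thus $e^{2\gamma t}\mathcal V(Y(t))$ is a nonnegative local supermartingale, hence a supermartingale. This proves the theorem.
\end{proof}

\section{Applications to Heat Regulation}

We take $G=(-1,1)$ in both examples.

\subsection{Smooth Case: a Graded Rod}

Let $\OO=(-1,0)$, $U_1=[0,1]$, $0<\delta\le1$ and $\phi(x)=\sum_{j\ge1}2^{-j^2}\cos(8^jx)$. Consider
\begin{equation}\label{rod}
dY=\Big[\partial_x\big((1+\delta u_1(t)\phi(x))\,\partial_xY\big)+\kappa_0Y+\one_\OO u_2\Big]dt+\sigma(x)Y\,dB(t),\qquad|\sigma|\le\delta,
\end{equation}
where the constant $\kappa_0\ge0$ models an exothermic reaction. The largest conductivity fluctuation under which runaway can be prevented is exponentially small in $\sqrt{\kappa_0}$.

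\begin{corollary}[Stabilizability margin]
There are absolute constants $c,C,\kappa_1>0$ such that the following holds for $\kappa_0\ge\kappa_1$.
\begin{enumerate}
\item[(i)] If $\delta\le e^{-C\sqrt{\kappa_0}}$, one linear feedback makes \eqref{rod} exponentially stable in mean square for all $u_1$.
\item[(ii)] If $\delta\ge e^{-c\sqrt{\kappa_0}}$ and $\xi$ is not zero a.e.\ on $(0,1)$, there is $c'>0$ such that, against every strategy, some $u_1$ gives $\E\|Y(t)\|^2\ge c'e^{\kappa_0t}$ for all $t\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The process $e^{-\kappa_0t}Y$ solves \eqref{rod} without reaction and with the source $e^{-\kappa_0t}u_2$. For (i), apply Theorem~\ref{thm:feedback} and choose $C$ with $c_*C^2=2$. For (ii), choose $c$ with $C_*c^2=1/2$ and put $\delta'=e^{-c\sqrt{\kappa_0}}$. Then apply Theorem~\ref{thm:limit} in $D=(0,1)$ with the parameter $\delta'$, using the control values $0$ and $\delta'/\delta$.
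\end{proof}

\begin{remark}
The obstruction is a lack of information. If $\sigma=0$ and Player~1 announces in advance a control with locally finitely many switches, then Player~2 can drive the state to zero before the first switch, by \cite{FI}.
\end{remark}

Theorem~\ref{thm:limit} also constrains open-loop Nash equilibria, the solution concept of \cite{AZ}. Let $\kappa_0=0$, let $\delta$ be small, and let $\xi$ be as in (ii). Suppose that Player~1 minimizes
\[
J^1(u_1,u_2)=\E\Big[\gamma_1\int_0^Tu_1^2\,dt-\|Y(T)\|^2\Big],\qquad\gamma_1\ge0 .
\]
An equilibrium control $\widehat u_2$ is a constant strategy, so Player~1 may deviate to the control of Theorem~\ref{thm:limit} at a running cost of at most $\gamma_1T$. Hence, whatever the cost functional of Player~2, the state at any equilibrium satisfies
\[
\E\|\widehat Y(T)\|^2\ge c(\xi,\delta)\,e^{-2C_*T\log^2(1/\delta)}-\gamma_1T,\qquad c(\xi,\delta)>0 .
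\]

\subsection{Non-Smooth Case: a Two-Phase Rod}

Now let the coefficients take the values $\rho^-,a^-(u_1),b^-(u_1),\kappa^-(u_1),\sigma^-(u_1)$ on $(-1,0)$, and the corresponding values with superscript $+$ on $(0,1)$, subject only to Hypothesis~\ref{hyp:standing}. This is the two-phase medium of \cite{AZ} on a bounded rod, with linear reaction and noise. The weak formulation encodes the transmission conditions
\[
Y(t,0^-)=Y(t,0^+),\qquad a^-(u_1(t))\,\partial_xY(t,0^-)=a^+(u_1(t))\,\partial_xY(t,0^+),
\]
which Player~1 may change at every instant.

Let $\OO$ be any nonempty open interval inside one phase. Hypothesis~\ref{hyp:composite} holds. By Theorem~\ref{thm:composite}, for every $\gamma>0$, finitely many actuators in $\OO$ stabilize both phases at the rate $\gamma$ against all controls of Player~1. In contrast with \eqref{rod}, runaway can be prevented whatever the bounds on the reaction and on the conductivity fluctuations.

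\begin{thebibliography}{99}

\bibitem{AZ} N. Agram and E. Zougar, Nonzero-sum stochastic differential games for controlled convection-diffusion SPDEs, arXiv:2604.02998 (2026).

\bibitem{AKG} M. Athans, R. Ku and S. Gershwin, The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty, \emph{IEEE Trans. Automat. Control} 22 (1977), 491--495.

\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}, SIAM, 1994.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, \emph{Arch. Ration. Mech. Anal.} 225 (2017), 993--1023.

\bibitem{EK} R. J. Elliott and N. J. Kalton, The existence of value in differential games, \emph{Mem. Amer. Math. Soc.} 126 (1972).

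\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HR} M. Hairer and T. Rosati, Spectral gap for projective processes of linear SPDEs, arXiv preprint (2023).

\bibitem{HLP} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback, arXiv:2604.08683 (2026).

\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337 (2026).

\bibitem{JL} D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, Univ. Chicago Press, 1999, 223--239.

\bibitem{KR} N. V. Krylov and B. L. Rozovskii, Stochastic evolution equations, \emph{J. Soviet Math.} 16 (1981), 1233--1277.

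\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.

\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937 (2026).

\bibitem{MN} C. B. Morrey and L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, \emph{Comm. Pure Appl. Math.} 10 (1957), 271--290.

\bibitem{PQS} P. Pol\'a\v cik, P. Quittner and P. Souplet, Singularity and decay estimates in superlinear problems via Liouville-type theorems, I, \emph{Duke Math. J.} 139 (2007), 555--579.

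\bibitem{PM} L. S. Pontryagin and E. F. Mishchenko, The problem of evasion in linear differential games, \emph{Differ. Uravn.} 7 (1971), 436--445.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.

\bibitem{Xi} S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, arXiv:2010.04696 (2020).

\bibitem{XG} L.-L. Xie and L. Guo, How much uncertainty can be dealt with by feedback?, \emph{IEEE Trans. Automat. Control} 45 (2000), 2203--2217.

\end{thebibliography}

\end{document}
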